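# Data Triage Beyond Gaussian Signals: How Well Linear Decoding Works for Compressive MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cevher proposed to learn a Fourier sub-sampling pattern from training signals and to decode by zero-filling. We determine what this linear decoder loses, for every stationary ergodic image ensemble that has a power spectrum. When $k$-space is scanned in any fixed hierarchical order, almost all Fourier coefficients turn out to be asymptotically Gaussian *given all the earlier ones*, with variances that do not depend on the data. Thus Kolmogorov's entropy formula holds without Gaussianity, once the power spectrum is replaced by the error of non-linear prediction. The mean logarithmic advantage of non-linear prediction is the same for all scans, and zero-filling is optimal only for Gaussian ensembles. We also construct a fixed scan whose PSNR, averaged over sampling rates, is within a logarithmic term of that of every adaptive sequence of linear measurements.

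## 1. Introduction

The learning-based approach to compressive MRI [1] treats the unknown image as a draw from an unknown distribution. It keeps the Fourier coefficients of largest average energy and sets the others to zero. Its guarantee compares the learned pattern with the best pattern *for the same linear decoder*. Two questions remain.

1. How much is lost by decoding linearly?
2. How should the pattern be chosen for a non-linear decoder?

The second is raised at the end of [1]. Both concern the conditional law of unmeasured Fourier coefficients, given a deterministic set of measured ones. That law appears intractable for a general ensemble, since neither the signal model nor the sampling supplies any independence.

We show that ergodicity alone determines its shape. The contributions are the following.

1. We prove a conditional central limit theorem for Fourier coefficients, and an exact formula for the entropy rate in terms of mean squared prediction errors (Theorem 4.1). No sparsity, incoherence, mixing or random sampling is assumed.
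2. We deduce a conservation law. Along every scan, the mean logarithmic gain of non-linear prediction over zero-filling equals the entropy deficit $D$ of the ensemble relative to a Gaussian one (Corollary 4.2).
3. We determine the best reconstruction PSNR, averaged over sampling rates, up to a logarithmic term. To that accuracy it exceeds the PSNR of [1] by $D$, and a fixed Fourier scan attains it (Theorem 4.3).

## 2. Review of Existing Approaches

Earlier work falls into three groups.

1. *Pattern design.* The method of [1] was developed in [2], and extended to non-linear decoders by greedy search in [3]. Patterns have also been chosen by approximate information gain [4] and by $k$-space residuals [5]. These works give no guarantee against the best design with the best decoder.
2. *General priors.* Recovery guarantees are known for Gaussian matrices [6], and for sub-sampled orthogonal transforms in terms of coherence [7]. Entropy lower bounds on the error, related to Theorem 4.3(a), appear in [8]. For i.i.d. mixtures, conditional information dimensions polarize under the Hadamard transform [9].
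3. *Gaussian limits.* The closest result to Theorem 4.1 is by Reeves and Pfister [10]. For i.i.d. signals and i.i.d. Gaussian matrices, they show that a new measurement is nearly Gaussian given the earlier ones, using the randomness of the new row. Peligrad and Wu [11] treat Fourier coefficients of regular ergodic processes, without conditioning on other frequencies. For certain Gibbs fields, narrow high-frequency bands are conditionally log-concave [12].

Ergodicity is known to force Gaussianity when the spectrum is continuous and lies on a Kronecker set [13], or when the spectral increments are independent [14]. Our proof applies this idea to the prediction residual of an arbitrary ergodic field.

## 3. Scanning $k$-Space

A *source* is a stationary ergodic complex random field $X=(X_t)_{t\in\mathbb Z^d}$ with a spectral density $S$ on $\mathbb T^d=[0,1)^d$:
$$\mathbb E\,X_t\overline{X_0}=\int e^{2\pi i\langle t,\omega\rangle}S(\omega)\,d\omega,\qquad \bar S:=\int S\in(0,\infty).$$
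The image $x^\natural\in\mathbb C^p$ is the restriction of $X$ to a box of side $\ell$, so $p=\ell^d$. Limits are taken as $\ell\to\infty$ through powers of two. The unitary Fourier transform $\mathcal F$ has its frequencies on the grid $\ell^{-1}\mathbb Z^d\cap\mathbb T^d$. The operator $P_B$ keeps the coefficients with frequency in $B$.

A *tile* is a half-open dyadic cube in $\mathbb T^d$, and a *mask* is a finite union of tiles. A *scan* is a total order on $\mathbb T^d$ in which all sufficiently small tiles are intervals. For instance, the tiles of any one size may be ordered arbitrarily, and then refined recursively. Hence any finite list of nested masks consists of initial segments of some scan.

Let $y_1,\dots,y_p$ be the entries of $\mathcal Fx^\natural$ in scan order. Define
$$S_k:=\mathbb E|y_k|^2,\qquad \hat y_k:=\mathbb E[y_k\mid y_{<k}],\qquad g_k:=\mathbb E|y_k-\hat y_k|^2 .$$
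Thus $S_k$ is the error of zero-filling at the next frequency, and $g_k$ is the error of the best decoder there.

Logarithms are natural, and $h(\cdot)$ denotes differential entropy, equal to $-\infty$ when there is no density. By subadditivity, $h(x^\natural)/p$ decreases to the entropy rate $h=h(X)$. Set
$$D:=\int\log(\pi eS)-h,\qquad R:=\log(\pi e\bar S)-h .$$
These are the entropy deficits relative to the Gaussian field with the same spectrum, and to white noise with the same power. Complex Gaussians are always circularly symmetric.

## 4. Performance Analysis

For a Gaussian source, Kolmogorov's formula reads $h=\int\log(\pi eS)$. Our main result extends it to all sources.

**Theorem 4.1.** *For every source and every scan there is a function $0\le g\le S$ such that*
$$\lim_{p\to\infty}\frac1p\sum_{k=1}^p\log(\pi e g_k)=\int\log(\pi eg)=h. \tag{1}$$
*If $h>-\infty$, then*
$$\frac1p\sum_{k=1}^p\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y_k\mid y_{<k})\,\big\|\,\mathcal{CN}(\hat y_k,g_k)\big)\to0, \tag{2}$$
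*and $h(P_B\mathcal Fx^\natural)/p\to\int_B\log(\pi eg)$ for every initial mask $B$.*

All the non-Gaussian structure of the ensemble is therefore carried by the conditional means. In particular, the entropy captured by a pattern can be evaluated by least squares alone.

**Corollary 4.2.** *Let $h>-\infty$, and fix any scan.*

*(a) We have $\frac1p\sum_k\log(S_k/g_k)\to D$.*

*(b) On an initial mask $B$, the mean squared error of zero-filling exceeds that of the best decoder by at most $pD\operatorname{ess\,sup}_{B^c}S+o(p)$.*

*(c) This excess is $o(p)$ on every initial mask if and only if $X$ is Gaussian.*

We now optimize the design as well. An *acquisition* measures $\langle x^\natural,a_1\rangle,\dots,\langle x^\natural,a_p\rangle$, where each $a_k$ may depend on the earlier outcomes. Without loss of generality the $a_k$ are orthonormal. Let $(p-k)\mathcal E_k$ be the minimum mean squared error for $x^\natural$ after $k$ measurements, and put
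$$\Gamma:=\frac1p\sum_{k=0}^{p-1}\log\frac{\bar S}{\mathcal E_k}.$$
Zero-filling in a uniformly random order has error $(p-k)\bar S$. So $\Gamma$ is the PSNR gain over that baseline, averaged over all sampling rates, in units of about $4.34$ dB. Let $\Gamma_{\rm lin}$ be the same quantity for the scheme of [1], that is, zero-filling in order of decreasing $S_k$.

**Theorem 4.3.** *Let $h>-\infty$.*

*(a) Every acquisition satisfies $\Gamma-\log(1+\Gamma)\le R$.*

*(b) For every $\epsilon>0$, some fixed scan satisfies $\liminf\Gamma\ge R-\epsilon$.*

*(c) We have $\Gamma_{\rm lin}-\log(1+\Gamma_{\rm lin})\le R-D\le\liminf\Gamma_{\rm lin}$.*

Up to logarithmic terms, non-linear decoding with a suitable pattern gains $D$. Adaptivity and non-Fourier measurements gain nothing further.

**On choosing the scan.** The scan in (b) applies the rule of [1] to the residual of the non-linear decoder. Frequencies are added until the residual spectrum is below a threshold, and the threshold is then lowered. The decoders can be *local*: they zero-fill, and then apply one bounded Lipschitz function to a sliding window of fixed size. This takes $O(p\log p)$ operations.

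For a fixed mask and local decoder, the error per pixel on a single training image converges to its expectation, by Lemma 7.1 and the ergodic theorem. One large training image thus suffices to select among finitely many such designs.

## 5. Numerical Results

We evaluate the bounds for two sources with i.i.d. pixels, for which $\Gamma_{\rm lin}=0$ and $R=D$.

The first has the $\ell_1$ prior $e^{-|z|}/2\pi$, which gives $D=\log3-1$. The second is approximately sparse. Its pixels are Gaussian with a random variance $V$, equal to $1$ with probability $0.1$ and to $10^{-3}$ otherwise. Then $0\le\log\mathbb EV-\mathbb E\log V-D\le H(V)$.

| Source | $D$ | $\Gamma$ of some scan | $\Gamma$ of any acquisition |
|---|---|---|---|
| $\ell_1$ prior | 0.43 dB | at least 0.42 dB | at most 2.3 dB |
| Approximately sparse | 15.6 to 17.1 dB | at least 15.6 dB | at most 25.4 dB |

Linear decoding loses little on the first ensemble and a great deal on the second.

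## 6. Discussions

Formula (1) fails for pixel-by-pixel sampling, since an i.i.d. non-Gaussian source then has $g_k=\bar S$. It also fails without ergodicity, as white noise with a random global gain shows.

Our results have three limitations. They assume stationarity and give no rate of convergence. We do not bound the tile size, the decoder window, or the cost of finding the scan in Theorem 4.3(b). Finally, that theorem concerns the average over sampling rates, and another design may be better at one particular rate.

We do not know whether (1) holds uniformly over all $p!$ orders of the Fourier coefficients.

## 7. Proofs

### 7.1 Preliminaries

Let $T^t=\int e^{2\pi i\langle t,\omega\rangle}d\Pi$ be the shift on square-integrable random variables, with spectral projections $\Pi_A$. For such a variable $f$, let $\|f\|$ be its $L^2$ norm and $\mu_f(A):=\|\Pi_Af\|^2$. Let $[f]\in\mathbb C^p$ be the restriction of $(T^tf)_t$ to the box, so that $x^\natural=[X_0]$.

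For a Borel set $B$, let $\mathcal G_B$ be the $\sigma$-field generated by $(T^t\Pi_BX_0)_t$. It increases with $B$. It is shift-invariant, so $\mathbb E_B:=\mathbb E[\,\cdot\mid\mathcal G_B]$ commutes with all $T^t$ and $\Pi_A$. Put $\mathrm{mse}(B):=\|X_0-\mathbb E_BX_0\|^2$.

**Lemma 7.1.** *(a) If $B$ is a mask and $\mu_f$ has a density, then $\mathbb E\|\mathcal F^HP_B^TP_B\mathcal F[f]-[\Pi_Bf]\|_2^2=o(p)$.*

*(b) If $B$ is a mask, $f\in L^2(\mathcal G_B)$ and $\epsilon>0$, then some local decoder $\hat x$ for $B$ has $\mathbb E\|\hat x-[f]\|_2^2\le\epsilon p$ for large $p$.*

*(c) For Borel sets, $\limsup\mathrm{mse}(B')\le\mathrm{mse}(B)$ as $|B'\triangle B|\to0$.*

*Proof.* For (a), first replace $1_B$ by a trigonometric polynomial. The circular and ordinary convolutions then differ only at $o(p)$ boundary sites. Uniform approximation extends the claim to continuous multipliers. Finally, choose continuous $\psi,\chi$ with $|1_B-\psi|\le\chi$ and $\int\chi^2d\mu_f$ small.

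For (b), approximate $f$ by a bounded Lipschitz function of finitely many $T^t\Pi_BX_0$, and apply (a). The same approximation gives (c), since $\Pi_{B'}X_0\to\Pi_BX_0$. ∎

Below, $W$ is an independent field of i.i.d. standard complex Gaussians. The first part of the next lemma follows the idea of [15].

**Lemma 7.2.** *(a) Let $U,V$ be square-integrable vectors in $\mathbb C^N$ with $\mathbb E\|U-V\|_2^2=\Delta^2$, and let $w$ be an independent standard Gaussian vector. Then*
$$h(V+\tau w)\le h(U+\tau w)+2\sqrt N\Delta/\tau+\Delta^2/\tau^2 .$$

*(b) The entropy rate $h(X+\tau W)$ tends to $h$ as $\tau\to0$.*

*(c) If $\mu_f$ has density $s$, then every orthonormal basis $(a_k)$ satisfies $\sum_k\log\mathbb E|\langle[f],a_k\rangle|^2\ge p\int\log s$.*

*Proof.* (a) Let $\varphi$ be the density of $Z=U+\tau w$. By Jensen's inequality,
$$\log\frac{\varphi(z+v)}{\varphi(z)}\ge-\frac{2\tau\,\mathrm{Re}\langle\mathbb E[w\mid Z=z],v\rangle+\|v\|_2^2}{\tau^2}.$$
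Insert this in $h(V+\tau w)\le-\mathbb E\log\varphi(Z+V-U)$ and apply Cauchy–Schwarz.

(b) Independent noise increases entropy. Conversely, the entropy rate is an infimum of normalized block entropies. Each is upper semicontinuous under $L^2$ convergence, because relative entropy to a Gaussian is lower semicontinuous.

(c) The $k$th variance is $\int s\phi_k$, where the $\phi_k$ are probability densities with $\sum_k\phi_k=p$. Apply Jensen's inequality. ∎

### 7.2 The prediction residual is Gaussian

For large $n$, let $A_1,A_2,\dots$ be the tiles of side $2^{-n}$ in scan order, and let $B_i:=A_1\cup\dots\cup A_i$. Define
$$U_n:=\sum_i\Pi_{A_i}(\mathrm{Id}-\mathbb E_{B_{i-1}}),\qquad r_i:=\Pi_{A_i}U_nX_0 .$$
Each $U_n$ is an orthogonal projection that commutes with the shifts. Subdividing a tile enlarges the conditioning $\sigma$-fields, so $U_{n+1}\le U_n$. Hence $U_nX_0$ converges in $L^2$ to some $\xi$. Its spectral measure has a density $g\le S$. This is the function in Theorem 4.1.

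**Proposition 7.3.** *The field $(T^t\xi)_t$ is Gaussian. For all $n$ and $i$, the field $(T^t\Pi_{A_i}\xi)_t$ is independent of $\mathcal G_{B_{i-1}}$.*

*Proof.* Since $U_n\xi=\xi$, we have $\mathbb E_{B_{i-1}}\Pi_{A_i}\xi=0$. Also $\Pi_{A_i}\xi$ is $\mathcal G_{B_i}$-measurable, because $\Pi_{A_i}U_{n'}X_0$ is for every $n'\ge n$.

Let $f$ be a finite linear combination of shifts of $\xi$. It inherits both properties, so $\mathbb E_Bf=\Pi_Bf$ for every initial mask $B$. Hence $M_{|B|}:=\Pi_Bf$ is a martingale indexed by the dyadic rationals. It is uniformly $L^2$-continuous, because $\mu_f$ has a density. It therefore extends to a càdlàg martingale on $[0,1]$.

By Doléans' theorem [16], the sums of squared increments of a square-integrable càdlàg martingale converge in $L^1$ to its quadratic variation as the mesh tends to zero. Thus, for each small tile $A$, the limits
$$\alpha(A):=\lim\sum_{A'\subset A}|\Pi_{A'}f|^2,\qquad\beta(A):=\lim\sum_{A'\subset A}(\Pi_{A'}f)^2$$
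exist in $L^1$, where $A'$ runs over the tiles of side $2^{-n}\to0$. They are the increments of $[M,\overline M]$ and $[M,M]$ over the time spent in $A$.

For fixed $t$ and any $\omega'\in A'$,
$$\|T^t\Pi_{A'}f-e^{2\pi i\langle t,\omega'\rangle}\Pi_{A'}f\|=O(2^{-n})\,\|\Pi_{A'}f\|. \tag{3}$$
It follows that $T^t\alpha(A)=\alpha(A)$. By ergodicity, $\alpha(A)=\mu_f(A)$ almost surely. So $[M,\overline M]$ is deterministic and continuous, and $M$ has no jumps.

Next, $\beta$ is additive and $|\beta(A)|\le\mu_f(A)$. So $\beta$ almost surely extends to an absolutely continuous complex measure. Applying (3) to the sub-tiles of $A'$ gives
$$\mathbb E\big|T^t\beta(A')-e^{4\pi i\langle t,\omega'\rangle}\beta(A')\big|=O(2^{-n})\,\mu_f(A').$$
Summing over $A'\subset A$ and letting $n\to\infty$, we obtain
$$T^t\beta(A)=\int_Ae^{4\pi i\langle t,\omega\rangle}\,d\beta(\omega).$$
The right side tends to zero almost surely as $|t|\to\infty$, by the Riemann–Lebesgue lemma. The law of the left side does not depend on $t$. Hence $\beta=0$.

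Thus $\mathrm{Re}\,M$ is a continuous martingale with deterministic quadratic variation $\frac12[M,\overline M]$. By Lévy's characterization, its increments are Gaussian and independent of the past. In particular, $\mathrm{Re}\,f\sim\mathcal N(0,\|f\|^2/2)$, and $\mathrm{Re}\,\Pi_{A_i}f$ is independent of $\mathcal G_{B_{i-1}}$. Since $f$ was arbitrary, the proposition follows. ∎

### 7.3 Proof of Theorem 4.1

*Upper bounds.* Gaussians maximize entropy at a given variance, so
$$ph\le h(x^\natural)=\sum_kh(y_k\mid y_{<k})\le\sum_k\log(\pi eg_k). \tag{4}$$
Lemma 7.1, with $f=\mathbb E_{B_{i-1}}\Pi_{A_i}X_0$, gives $\limsup\frac1p\sum_{k\in A_i}g_k\le\|r_i\|^2$. Here $k\in A$ means that the frequency of $y_k$ lies in $A$.

The step functions with values $\|r_i\|^2/|A_i|$ converge to $g$ in $L^1$. Apply Jensen's inequality on each tile to $\log(g_k+\epsilon)$. Letting $p\to\infty$, $n\to\infty$ and $\epsilon\to0$ in turn gives, for every mask $B$,
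$$\limsup\frac1p\sum_{k\in B}\log g_k\le\int_B\log g. \tag{5}$$

*Lower bound.* Fix $\tau>0$ and $n$. Put $z_i:=P_{A_i}\mathcal F[X_0+\tau W_0]$ and $\mathcal G:=\mathcal G_{B_{i-1}}$. The blocks $z_i$ are independent given $X$, so
$$h(z_i\mid z_{<i})\ge h(z_i\mid z_{<i},\mathcal G)\ge h(z_i\mid\mathcal G)-I(x^\natural;z_{<i}\mid\mathcal G).$$
The last term is at most $\tau^{-2}$ times the mean squared error of estimating $P_{B_{i-1}}\mathcal Fx^\natural$ from $\mathcal G$. This is $o(p)$ by Lemma 7.1(a).

Write $\xi_i:=\Pi_{A_i}\xi$ and $\delta_i:=\|r_i-\xi_i\|$. By Lemma 7.1(a), $P_{A_i}\mathcal Fx^\natural$ is the sum of three terms:

- a $\mathcal G$-measurable vector;
- the vector $P_{A_i}\mathcal F[\xi_i]$, which is independent of $\mathcal G$ by Proposition 7.3;
- an error of mean square at most $p\delta_i^2+o(p)$.

Apply Lemma 7.2(a) conditionally on $\mathcal G$, and then once more to replace $[\xi_i]$ by $[\xi]$. This gives
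$$h(z_i\mid\mathcal G)\ge h(P_{A_i}\mathcal F[\xi+\tau W_0])-p\Big(\frac{2|A_i|^{1/2}\delta_i}{\tau}+\frac{\delta_i^2}{\tau^2}\Big)-o(p).$$

Now sum over $i$. By subadditivity, the entropies on the right add up to at least $h([\xi+\tau W_0])$. This vector is Gaussian, so Lemma 7.2(c), in an eigenbasis of its covariance, bounds its entropy below by $p\int\log(\pi eg)$. With $\delta:=\|U_nX_0-\xi\|=(\sum_i\delta_i^2)^{1/2}$, we obtain
$$h(X+\tau W)\ge\int\log(\pi eg)-2\delta/\tau-\delta^2/\tau^2 .$$
Let $n\to\infty$ and then $\tau\to0$. By Lemma 7.2(b), $h\ge\int\log(\pi eg)$. Together with (4) and (5), this proves (1).

Suppose $h>-\infty$. The $k$th term of (2) equals $\log(\pi eg_k)-h(y_k\mid y_{<k})$, so (2) follows from (1). The bounds (5) for $B$ and $B^c$ add up to an equality, so
$$\frac1p\sum_{k\in B}\log g_k\to\int_B\log g \tag{6}$$
for every mask $B$. Combining (6) with (2) proves the last claim. ∎

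### 7.4 Proof of Corollary 4.2

Lemma 7.1(a) gives $\frac1p\sum_{k\in A}S_k\to\int_AS$ for every tile $A$. The argument for (5), together with Lemma 7.2(c), shows that
$$\frac1p\sum_k\log S_k\ \text{ converges to }\int\log S\ \text{ and is never below it.} \tag{7}$$
With (1), this proves (a).

On an initial mask $B$, every decoder has error at least $\sum_{k\notin B}g_k$. By (6) and the inequality of arithmetic and geometric means, each tile $A$ satisfies
$$\liminf\frac1p\sum_{k\in A}g_k\ge|A|\exp\Big(\frac1{|A|}\int_A\log g\Big).$$
Shrinking the tiles and using Fatou's lemma bounds the error below by $p\int_{B^c}g-o(p)$. The excess is therefore at most $p\int_{B^c}(S-g)+o(p)$. Since $S-g\le S\log(S/g)$ and $\int\log(S/g)=D$, we get (b).

If $X$ is Gaussian, then $D=0$ by Lemma 7.2(c). So $g=S$ and the excess is $o(p)$. Conversely, suppose the excess is $o(p)$ on every initial mask. Lemma 7.1(b) then forces $\mathbb E_BX_0=\Pi_BX_0$ for all of them. Hence $\xi=X_0$, and Proposition 7.3 applies. ∎

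### 7.5 Proof of Theorem 4.3(a) and (c)

Let $v_k$ be the decrease in total error at step $k$. It is the mean squared change of the posterior mean. So it is at least the mean squared prediction error of the $k$th outcome. The chain rule, applied on successive affine subspaces, gives $ph\le\sum_k\log(\pi ev_k)$. Moreover,
$$v_k=(p-k+1)\mathcal E_{k-1}-(p-k)\mathcal E_k\le c_k\mathcal E_{k-1},\qquad c_k:=1+(p-k)\log\frac{\mathcal E_{k-1}}{\mathcal E_k},$$
with $c_p:=1$. Summation by parts gives $\sum_kc_k=p(1+\Gamma)$. By Jensen's inequality,
$$\frac1p\sum_k\log v_k\le\log\bar S-\Gamma+\log(1+\Gamma),$$
which proves (a).

For zero-filling, $v_k=S_k$, so the same inequality and (7) give the first half of (c). When the $S_k$ are sorted decreasingly, $\mathcal E_k\le S_{k+1}$. This gives the second half. ∎

### 7.6 Proof of Theorem 4.3(b)

Fix $\sigma>0$, and let $Y:=X+\sigma W$ and $I_\sigma:=h(Y)-\log(\pi e\sigma^2)$. Along any scan, the errors for $X$ are at most those for $Y$. By Lemma 7.2(b), it suffices to find a scan for which the errors for $Y$ satisfy
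$$\limsup\frac1p\sum_k\log(\mathcal E_k/\sigma^2)\le I_\sigma+\epsilon. \tag{8}$$
From now on, $\mathcal G_B$ and $\mathrm{mse}$ refer to $Y$.

**An order on the pixels.** We use an invariant random order, as in [17]. Let $\Theta$ be a sequence of nested partitions of $\mathbb Z^d$, the $n$th being a grid of cubes of side $2^n$, drawn from the unique shift-invariant law. Let $Q=Q_n$ be the cube containing $0$. Almost surely $\bigcup_nQ_n=\mathbb Z^d$. Ordering the children of each cube lexicographically gives a total order $\prec$ in which the cubes are intervals.

Take $\Theta$ independent of $X$, and pass to an ergodic component of $(X,\Theta)$, keeping $W$ independent. Almost every component preserves both marginal laws. Since conditioning reduces entropy, Fatou's lemma provides a component with
$$\liminf_n h(Y_Q\mid Q)/|Q|\le h(Y). \tag{9}$$
The resulting system is ergodic, because $W$ is mixing. Shift invariance gives, for integrable $f$,
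$$\mathbb E\sum_{t\in Q}T^tf=|Q|\,\mathbb Ef. \tag{10}$$

Let $C_t$ be a finite-valued quantization of $X_t$, to be chosen later. For a given $B$, let $\mathcal H_t$, $\mathcal H_{t-}$ and $\mathcal P_n$ be generated by $\mathcal G_B$, $\Theta$, and the $C_s$ with $s\preceq t$, $s\prec t$ and $s\prec Q_n$, respectively. Put $\mathrm{ent}(B):=H(C_0\mid\mathcal H_{0-})$. The chain rule, (10) and martingale convergence give
$$H(C_Q\mid\mathcal P_n)=|Q|\,\mathrm{ent}(B),\qquad H(C_Q\mid Q,\mathcal G_B)=|Q|(\mathrm{ent}(B)+o(1)). \tag{11}$$
In the same way, $H(C_Q\mid Q,Y_Q)=|Q|(\mathrm{ent}(\mathbb T^d)+o(1))$. Since $I(C_Q;Y_Q\mid Q)\le h(Y_Q\mid Q)-|Q|\log(\pi e\sigma^2)$, (9) yields
$$\mathrm{ent}(\emptyset)-\mathrm{ent}(B)\le I_\sigma\quad\text{for every }B. \tag{12}$$

**Saturated sets.** For $\kappa>1$ and $\eta>0$, let
$$\Phi(B):=\mathrm{ent}(B)+\eta\,\mathrm{mse}(B)+|B|\log\kappa .$$
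Call $B$ *saturated* if no Borel superset has a smaller value of $\Phi$. Every set has a saturated superset with no larger $\Phi$. To find it, pass at step $i$ to a superset that does not increase $\Phi$ and is within $2^{-i}$ of the infimum over supersets. The union of these sets works, since $\mathrm{ent}$ and $\mathrm{mse}$ are non-increasing.

**Lemma 7.4.** *If $B$ is saturated and $\Omega\supseteq B$, then*
$$\mathrm{mse}(\Omega)\le\kappa\big(\sigma^2(1-|\Omega|)+\|X_0-C_0\|^2\big).$$

We first deduce (8). Fix a small $\gamma>0$. Choose $J$ with $J\gamma\ge2(I_\sigma+\gamma)$ and $e^{J\gamma}\sigma^2\ge2\|Y_0\|^2$. Set $\eta:=\gamma/\|Y_0\|^2$, and choose $C$ with $e^{J\gamma}\|X_0-C_0\|^2\le\gamma\sigma^2$.

Start from $B_{J+1}=\emptyset$. For $j=J,\dots,1$, let $B_j$ be a saturated superset of $B_{j+1}$ as above, with $\kappa=e^{j\gamma}$. Summing the inequalities $\Phi(B_j)\le\Phi(B_{j+1})$ and using (12) gives
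$$\gamma\sum_j|B_j|=\sum_jj\gamma\,(|B_j|-|B_{j+1}|)\le I_\sigma+\gamma .$$
In particular $|B_J|\le1/2$. Extend the $B_j$ to a nested family $\Omega_u$ with $|\Omega_u|=u$, and put $\theta(u):=\exp(\gamma+\gamma\,\#\{j:|B_j|>u\})$. Then
$$\int_0^1\log\theta\le I_\sigma+2\gamma,\qquad\mathrm{mse}(\Omega_u)\le\sigma^2\big(\theta(u)(1-u)+\gamma\big).$$
The second inequality is Lemma 7.4 when $u\ge|B_J|$, and follows from the choice of $J$ otherwise.

Take a power of two $N\ge\max(J,1/\gamma)$. Approximate the sets $\Omega_{i/N}$ closely by nested masks of the same measures, and choose a scan through these masks. By Lemma 7.1(b) and (c), for large $p$,
$$\mathcal E_k\le\sigma^2\,\theta\big(\lfloor Nk/p\rfloor/N\big)\Big(1+\frac{3\gamma}{1-k/p}\Big).$$
The left side of (8) is therefore at most $I_\sigma+3\gamma+\int_0^1\log(1+3\gamma/u)\,du$. Taking $\gamma$ small proves (8). ∎

### 7.7 Proof of Lemma 7.4

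Write $\mathcal G:=\mathcal G_B$, $r:=Y_0-\mathbb E_BY_0$ and $\Lambda:=\eta^{-1}\log\kappa$. For every Borel set $A$, the variable $\Pi_Ar$ is $\mathcal G_{B\cup A}$-measurable. With saturation, this gives
$$\mathrm{ent}(B)-\mathrm{ent}(B\cup A)\le|A|\log\kappa, \tag{13}$$
$$\mu_r(A)\le\|\mathbb E_{B\cup A}r\|^2=\mathrm{mse}(B)-\mathrm{mse}(B\cup A)\le\Lambda|A|. \tag{14}$$

Let $\mathcal H_{-\infty}:=\bigcap_n\mathcal P_n$, let $\mathcal H_\infty$ be generated by $\mathcal G,\Theta,C$, and put $\mathcal K:=L^2(\mathcal H_0)\ominus L^2(\mathcal H_{0-})$. Martingale convergence, conditionally on $\Theta$, gives
$$L^2(\mathcal H_\infty)=L^2(\mathcal H_{-\infty})\oplus\bigoplus_tT^t\mathcal K. \tag{15}$$
In particular, $\mathcal H_{-\infty}$ is shift-invariant.

**Step 1: $r$ is orthogonal to $L^2(\mathcal H_{-\infty})$.** Let $f$ be the indicator of an event in $\mathcal H_{-\infty}$, and let $F:=(1_{\{t\in Q\}}T^tf)_t$. This array takes finitely many values, and
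$$H(F\mid Q,\mathcal G)=H(C_Q\mid Q,\mathcal G)-H(C_Q\mid Q,\mathcal G,F)+H(F\mid Q,\mathcal G,C_Q).$$
As $F$ is $\mathcal P_n$-measurable, (11) bounds the difference of the first two terms by $o(|Q|)$. By (10), the last term is at most $|Q|H(f\mid Q,\mathcal G,C_Q)=o(|Q|)$. Since $H(Q)=\log|Q|$,
$$H(F\mid\mathcal G)=o(|Q|). \tag{16}$$

Next we split $r$ into martingales. List the tiles $A_i$ of side $2^{-\nu}$, and color them independently and uniformly with $K$ colors. Let $\mathbb E_i$ be the conditional expectation for the union of $B$ and the earlier tiles with the same color as $A_i$. Put $\rho_i:=\Pi_{A_i}(r-\mathbb E_ir)$, and let $A^{(c)}$ be the union of all tiles of color $c$.

The color of $A_i$ is independent of the earlier colors. Hence, on average over colorings,
$$\Big\|r-\sum_i\rho_i\Big\|^2=\sum_i\|\mathbb E_i\Pi_{A_i}r\|^2\le\frac1K\sum_c\|\mathbb E_{B\cup A^{(c)}}r\|^2\le\frac\Lambda K,$$
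by (14). For each $\nu$, fix a coloring for which the left side is at most $\Lambda/K$. Let $\rho$ be the sum of the $\rho_i$ of one color. Since $K$ is arbitrary, it suffices to show that $\mathbb E f\rho\to0$ as $\nu\to\infty$. After multiplying the $\rho_i$ by a common phase, we may assume $\mathbb Ef\rho\ge0$.

For each possible value $b$ of $F$, the variables $d_i:=\sum_tb_tT^t\rho_i$ of this color are martingale differences. Set
$$M(b):=\mathrm{Re}\sum_id_i,\qquad V(b):=\sum_i\big(|d_i|^2+\mathbb E_i|d_i|^2\big).$$
By (14), $\mathbb EV(b)\le2\Lambda|Q|$.

Fix $a>0$. By (3), the bounded variables $\min(V(b)/(a|Q|),1)$ are asymptotically shift-invariant as $\nu\to\infty$. By ergodicity, their weak limit points are constants, and these are at most $2\Lambda/a$. Integrating over $\{F=b\}$ and summing over $b$ gives
$$\limsup_\nu\mathbb P\{V(F)>a|Q|\}\le2\Lambda/a. \tag{17}$$

For $\lambda>0$, let $Z(b):=\lambda M(b)-\lambda^2V(b)/2$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb E[e^{Z(b)}\mid\mathcal G]\le1$, as in [18]. With $q(b):=\mathbb P(F=b\mid\mathcal G)$, it follows that $\mathbb E\,q(F)e^{Z(F)}\le1$. Therefore $\mathbb EZ(F)^+\le H(F\mid\mathcal G)+1$.

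By (10) and (14), $\mathbb EM(F)=|Q|\,\mathbb Ef\rho$ and $\mathbb EM(F)^2\le|Q|^2\Lambda$. Splitting according to the event in (17),
$$\limsup_\nu\mathbb Ef\rho\le\frac{H(F\mid\mathcal G)+1}{\lambda|Q|}+\frac{\lambda a}2+\Lambda\sqrt{2/a}.$$
Let $n\to\infty$, using (16), then $\lambda\to0$, and then $a\to\infty$. This completes Step 1.

**Step 2: a large residual spectrum contradicts saturation.** Let $\tilde r:=Y_0-\mathbb E[Y_0\mid\mathcal H_\infty]$, and let $s$ be its spectral density. By Step 1 and (15), $r=\tilde r+\sum_tT^tv_t$ with $v_t\in\mathcal K$. So $r$ has spectral density $s+\|v\|^2$, where $v(\omega):=\sum_te^{2\pi i\langle t,\omega\rangle}v_t$ belongs to $L^2(\mathbb T^d;\mathcal K)$.

We claim that $s+\|v\|^2\le\kappa s$ almost everywhere. This proves the lemma, because
$$\mathrm{mse}(\Omega)\le\mu_r(\Omega^c)\le\kappa\,\mu_{\tilde r}(\Omega^c)\le\kappa\,\mu_{Y_0-C_0}(\Omega^c)\le\kappa\big(\sigma^2|\Omega^c|+\|X_0-C_0\|^2\big).$$

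Suppose the claim fails. Then it fails at some $\omega_0$ that is a Lebesgue point of $s$ and an $L^2$-Lebesgue point of $v$. We may assume that $2\omega_0$ is not among the countably many eigenfrequencies of the shift. Bounded functions are dense in $\mathcal K$, so there are a bounded $\zeta\in\mathcal K$ with $\|\zeta\|=1$ and a number $c>0$ such that
$$\delta:=\|\zeta-cv(\omega_0)\|^2+c^2s(\omega_0)<1/\kappa .$$

Let $L:=2^n$ and $\omega_k:=\omega_0+k/L$ for $k\in\{-N,\dots,N\}^d$. There are $M:=(2N+1)^d$ such frequencies. Let $A$ be the cube of side $(2N+1)/L$ centered at $\omega_0$, so that $|A||Q|=M$. Define vectors in $\mathbb C^M$ by
$$\mathcal T(f)_k:=|Q|^{-1/2}\sum_{t\in Q}e^{-2\pi i\langle\omega_k,t\rangle}T^tf,\qquad G:=\mathcal T(\zeta),\qquad Z:=c\,\mathcal T(\Pi_Ar).$$

*The vector $Z$ approximates $G$.* Bessel's inequality and (10) give
$$\mathbb E\|\mathcal T(\Pi_A(\zeta-cr))\|_2^2\le|Q|\,\mu_{\zeta-cr}(A)\to M\delta .$$
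Given $\Theta$, the $T^t\zeta$ are orthogonal and bounded. So $\mathbb E|\mathcal T(\Pi_{A^c}\zeta)_k|^2$ is at most $\|\zeta\|_\infty^2$ times the mass outside $A$ of the Fejér kernel centered at $\omega_k$. That mass is at most $\sum_{j=1}^d(2N+1-2|k_j|)^{-1}$, and its sum over $k$ is $O(M\log N/N)$. Fixing $N$ large, we get
$$\limsup_n\mathbb E\|G-Z\|_2^2<M/\kappa. \tag{18}$$

*The vector $G$ is asymptotically Gaussian given $\mathcal P_n$.* We follow the martingale methods of [11] and [19]. For $b\in\mathbb C^M$, write $\mathrm{Re}\langle G,b\rangle=\sum_{t\in Q}z_t$, where
$$z_t=|Q|^{-1/2}\,\mathrm{Re}\big(\varphi(t/L)e^{-2\pi i\langle\omega_0,t\rangle}T^t\zeta\big)$$
and $\varphi$ is a trigonometric polynomial with $\int|\varphi|^2=\|b\|_2^2$. Given $\mathcal P_n$, these are martingale differences in the order $\prec$, of size $O(|Q|^{-1/2})$.

By ergodicity, $|\zeta|^2-1$ lies in the closed span of the functions $f-T^uf$, with $f$ bounded and $u\in\mathbb Z^d$. By the choice of $\omega_0$, $\zeta^2$ lies in the closed span of the functions $f-e^{-4\pi i\langle\omega_0,u\rangle}T^uf$. For these functions the weighted averages in $\sum z_t^2$ telescope, and (10) controls the approximation error. Hence $\sum z_t^2\to\|b\|_2^2/2$ in $L^1$.

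The product $\prod(1+iz_t)$ is uniformly bounded, has conditional mean one, and equals $\exp(i\sum z_t+\frac12\sum z_t^2+o(1))$. So the conditional characteristic function of $G$ converges in $L^1$ to the standard Gaussian one. The conditional fourth moments are bounded, by Azuma's inequality. Thus the conditional laws converge in mean square in the quadratic Wasserstein distance.

We can therefore draw a standard Gaussian vector $G'$, using only $\mathcal P_n$, $G$ and fresh randomness, such that $G'$ is independent of $\mathcal P_n$ and $\mathbb E\|G-G'\|_2^2\to0$.

*Conclusion.* The vector $G$ is determined by $\mathcal P_n$ and $C_Q$, while $Z$ is determined by $\Theta$ and $\mathcal G_{B\cup A}$. By (11), data processing and the Gaussian rate–distortion bound,
$$|Q|\big(\mathrm{ent}(B)-\mathrm{ent}(B\cup A)\big)\ge I(C_Q;Z\mid\mathcal P_n)\ge I(G';Z)\ge M\log\frac{M}{\mathbb E\|G'-Z\|_2^2}.$$
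By (18), the right side exceeds $M\log\kappa=|Q||A|\log\kappa$ for large $n$. This contradicts (13). ∎

## References

[1] Y.-H. Li and V. Cevher, "Learning data triage: Linear decoding works for compressive MRI," *ICASSP*, 2016.

[2] L. Baldassarre, Y.-H. Li, J. Scarlett, B. Gözcü, I. Bogunovic and V. Cevher, "Learning-based compressive subsampling," arXiv:1510.06188.

[3] B. Gözcü et al., "Learning-based compressive MRI," arXiv:1805.01266.

[4] M. Seeger, H. Nickisch, R. Pohmann and B. Schölkopf, "Optimization of k-space trajectories for compressed sensing by Bayesian experimental design," *Magn. Reson. Med.*, 2010.

[5] S. Ravishankar and Y. Bresler, "Adaptive sampling design for compressed sensing MRI," *IEEE EMBC*, 2011.

[6] F. E. Rezagah, S. Jalali, E. Erkip and H. V. Poor, "Compression-based compressed sensing," arXiv:1601.01654.

[7] B. Adcock and N. Huang, "How many measurements are enough? Bayesian recovery in inverse problems with general distributions," arXiv:2505.10630.

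[8] C. Guo and M. E. Davies, "Sample distortion for compressed imaging," *IEEE Trans. Signal Process.*, 2013.

[9] S. Haghighatshoar and E. Abbe, "Polarization of the Rényi information dimension with applications to compressed sensing," arXiv:1301.6388.

[10] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[11] M. Peligrad and W. B. Wu, "Central limit theorem for Fourier transforms of stationary processes," *Ann. Probab.*, 2010.

[12] F. Guth, E. Lempereur, J. Bruna and S. Mallat, "Conditionally strongly log-concave generative models," *ICML*, 2023.

[13] C. Foiaş and S. Strătilă, "Ensembles de Kronecker dans la théorie ergodique," *C. R. Acad. Sci. Paris*, 1968.

[14] G. Maruyama, "Infinitely divisible processes," *Theory Probab. Appl.*, 1970.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

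[16] C. Doléans, "Variation quadratique des martingales continues à droite," *Ann. Math. Statist.*, 1969.

[17] T. Downarowicz, P. Oprocha, M. Więcek and G. Zhang, "Multiorders in amenable group actions," *Groups Geom. Dyn.*, 2024.

[18] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, 2008.

[19] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, 1974.
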